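# Minimax Rates for Matrix Completion with Covariates under Entry-Specific Informative Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

A partly observed $n\times m$ matrix follows a canonical generalized linear model with a rank-$r$ intercept $\Theta_0$ and an $s$-sparse covariate effect $\beta_0\in\mathbb R^p$. The chance of observing an entry is an unknown function of its value, and this function may change from entry to entry. Writing $N$ for the effective number of observations and $S=s\log(ep/s)$, we construct estimators with

$$
\frac{E\|\hat\Theta-\Theta_0\|_F^2}{mn}\lesssim\min\Big\{1,\frac{r(m+n)+S}{N\|\beta_0\|_2^2}\Big\},\qquad
E\|\hat\beta-\beta_0\|_2^2\lesssim\frac SN+\Big\{\frac{r(m+n)}N\Big\}^2 .
$$

These bounds improve those of Jin, Ma and Jiang (2022) by polynomial factors and require no knowledge of the covariate distribution. The first is minimax optimal when $S\lesssim r(m+n)$. For $m\asymp n$ and binary covariates, the second is minimax optimal at bounded rank $r\ge2$. With Gaussian responses it is optimal within a factor $\log^4(er)$ at growing rank.

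**Keywords:** informative missingness, low rank, matrix completion, minimax rate, sparsity

## 1. Motivation and Introduction

Suppose a streaming service holds ratings $Y_{ij}$ of $m$ films by $n$ viewers, together with covariates $X_{ij}$ for every viewer and film. Let $R_{ij}=1$ when the rating is recorded. One viewer reports only strong opinions, another rarely complains, and either may behave differently toward different films. The recorded ratings then form a biased sample, with a bias that varies across the matrix.

Jin, Ma and Jiang (2022), henceforth JMJ, proposed to remove such bias by using covariates that are independent of $R_{ij}$ given $Y_{ij}$. They bounded the errors of a penalized pseudo-likelihood estimator when the covariate distribution is known. Their bound for $\|\hat\beta-\beta_0\|_2$ is at best of order $(mn)^{-1/4}$. Their bound for $\hat\Theta$, as stated, exceeds the diameter of the parameter space.

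We give upper and lower bounds for both parameters. The error in the intercept matrix is inversely proportional to the strength of the covariate effect. The squared error in the covariate effect is the usual sparse regression rate plus the *square* of the matrix completion rate. The latter term cannot be removed in general.

Section 2 constructs the estimators, Section 3 gives their guarantees, and Section 4 gives the lower bounds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

## 2. Methodology

The triples $(X_{ij},Y_{ij},R_{ij})$ are independent, and we observe $(X_{ij},R_{ij},R_{ij}Y_{ij})$. The covariates in row $i$ have an unknown law $g_i$. Given $X_{ij}$, the response has density $f(y,\Theta_{0ij}+\beta_0^TX_{ij})$ with respect to a known measure $\mu$. We assume

$$
f(y,\eta)=\exp\{y\eta-b(\eta)\},\qquad \Pr(R_{ij}=1\mid Y_{ij},X_{ij})=\pi_{ij}(Y_{ij}),
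$$

where the $mn$ functions $\pi_{ij}$ are unknown and unrelated. This includes logistic, Poisson and known-variance Gaussian responses.

Let $m\ge4$, $1\le r\le\min(m,n)$ and $1\le s\le p$. For a constant $a>0$ and a compact set $\mathcal K\subset\mathbb R^p$, put

$$
\mathcal T=\{\Theta:\operatorname{rank}\Theta\le r,\ \|\Theta\|_{\max}\le a\},\qquad
\mathcal B=\{\beta\in\mathcal K:\|\beta\|_0\le s\}.
$$

Write $\vartheta=(\Theta,\beta)\in\mathcal P=\mathcal T\times\mathcal B$, and define

$$
H=r(m+n)+S,\qquad
d^2(\vartheta;\vartheta^\circ)=\|\beta-\beta^\circ\|_2^2+\|\beta^\circ\|_2^2\,\frac{\|\Theta-\Theta^\circ\|_F^2}{mn}.
$$

**Pairing.** Divide each row into fixed blocks of four to seven cells. From each block $k$, independently of everything else, draw four distinct cells uniformly in random order. The first two are the *case* and the *control* of pair $k$ in the first sample. The last two play these roles in the second sample.

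Within either sample, let $e_k$ be the case cell, and let $X_k,X_k'$ be the case and control covariates. Fix a constant $K$ and let $A_k=R_{e_k}I(|Y_{e_k}|\le K)$ and $Y_k=A_kY_{e_k}$. The control's response is not used. Define

$$
D_k=X_k-X_k',\qquad
B_k(\vartheta)=b(\Theta_{e_k}+\beta^TX_k)-b(\Theta_{e_k}+\beta^TX_k'),
$$

$$
\ell_k(\vartheta)=Y_k\beta^TD_k-B_k(\vartheta).
$$

Given $A_k=1$, the response and the unordered covariates, $\ell_k(\vartheta_0)$ is the log odds of the realized assignment of covariates to case and control. It involves neither $\pi_{ij}$ nor $g_i$.

**First step.** On the first sample, compute

$$
\tilde\vartheta=(\hat\Theta,\tilde\beta)\in\arg\min_{\vartheta\in\mathcal P}\mathcal L(\vartheta),\qquad
\mathcal L(\vartheta)=\sum_kA_k\log\{1+e^{-\ell_k(\vartheta)}\}.
$$

**Second step.** The matrix enters $\ell_k$ only through $B_k$, which does not contain $Y_k$. Weighting by a centered response would therefore remove its effect. The centering depends on $\pi_{ij}$ and is unavailable, so we search for weights that perform equally well.

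For every set of $\min(2s,p)$ coordinates, take an $\eta_0$-net of its unit sphere with at most $(3/\eta_0)^{2s}$ points. Here $\eta_0\le1/2$ is a small constant. Let $\mathcal U$ be the union of these nets. Put $\psi(t)=\max\{-1,\min(t,1)\}$ and, on the second sample, $\psi_{uk}=A_k\psi(u^TD_k)$. For weights $w_k\in[-1,1]$ define

$$
\hat N=\max_{u\in\mathcal U}\sum_k\psi_{uk}^2,\qquad
\Gamma(w)=\min_{\|v\|_2=1,\ \|v\|_0\le2s}\ \max_{u\in\mathcal U}\Big|\sum_kw_k\psi_{uk}Y_kv^TD_k\Big|,
$$

$$
\Xi(w)=\max_{u\in\mathcal U}\max_{\vartheta\in\mathcal P}
\frac{|\sum_kw_k\psi_{uk}\{B_k(\vartheta)-B_k(\tilde\vartheta)\}|}{H+\hat Nd^2(\vartheta;\tilde\vartheta)}.
$$

Thus $\Gamma$ measures the retained signal and $\Xi$ the remaining bias. Let $\hat w$ maximize $\Gamma/(1+\Xi)$, with ties resolved by a measurable rule that uses only this criterion. Finally, let

$$
\hat\beta\in\arg\min_{\beta\in\mathcal B}\max_{u\in\mathcal U}|U_u(\beta)|,\qquad
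U_u(\beta)=\sum_k\hat w_k\psi_{uk}\{1+e^{-\ell_k(\tilde\vartheta)}-Y_k(\beta-\tilde\beta)^TD_k\}.
$$

Exchanging $X_k$ and $X_k'$ changes the signs of $\psi_{uk}$, $D_k$ and $B_k$, and so leaves $\hat w$ unchanged. This allows the weights and the estimating equations to use the same sample.

## 3. Statistical Properties

### 3.1 Additional Notation

Let $q_{ij}=\Pr(R_{ij}=1,|Y_{ij}|\le K)$. Let $Q_{ij}$ be the law of $Y_{ij}$ given this event, and $v_{ij}$ its variance. Write $\sigma(t)=1/(1+e^{-t})$. With $\pi$ and $\varrho$ as below, the effective sample size is

$$
N=\pi\varrho mn .
$$

Positive constants $c,C$ depend only on $(a,K,\mu,\kappa,\nu)$ and may change between occurrences. The mesh $\eta_0$ is fixed sufficiently small in terms of the same quantities, so $\log|\mathcal U|\le CS$.

### 3.2 Conditions

**(C1)** $\vartheta_0\in\mathcal P$, and $|\beta^Tx|\le a$ for all $\beta\in\mathcal B$ and all $x$ in the support of any $g_i$.

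**(C2)** The function $b$ is finite on a neighborhood of $[-2a,2a]$. The restriction of $\mu$ to $[-K,K]$ has at least two support points.

**(C3)** There are $\kappa\ge1$ and $\varrho\in(0,1]$ such that, for all $i,j$ and all $2s$-sparse unit vectors $u$,

$$
E\exp\{(u^TX_{ij})^2/\kappa^2\}\le1+\varrho,\qquad \operatorname{var}(u^TX_{ij})\ge\varrho/\kappa^2 .
$$

**(C4)** There are $\nu>0$ and $\pi\in(0,1]$ such that $q_{ij}\le\pi$ and $q_{ij}v_{ij}\ge\nu\pi$ for all $i,j$.

**(C5)** $\pi\varrho(m+n)\ge\log^2(m+n)$, and $N\ge C_0H$ for a sufficiently large constant $C_0$.

Both $\pi$ and $\varrho$ may tend to zero. After enlarging $a$, the bound in (C1) follows from constant bounds on $\|\beta\|_\infty$ and $\|X_{ij}\|_1$, as used by JMJ. Condition (C3) covers well-conditioned sub-Gaussian designs with $\varrho=1$. It also covers sparse designs: dummy variables for $p\ge4s$ equally likely categories satisfy it with $\varrho=1/p$.

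Condition (C4) allows $\pi_{ij}$ to be discontinuous and to vanish on large sets. Its variance requirement cannot simply be dropped. Consider a logistic model with constant intercept $\theta$ and a covariate $X=\pm1$, in which only ones are recorded, with unknown probability $\pi_1$. The data determine only the two numbers $\pi_1\sigma(\theta\pm\beta)$, so $(\theta,\beta)$ is not identified.

We impose no condition on the singular values or singular vectors of $\Theta_0$ beyond $\Theta_0\in\mathcal T$. Unlike JMJ, we do not require the matrix $(\beta_0^TX_{ij})$ to be sparse.

### 3.3 Statistical Guarantee for $\hat\Theta$ and $\hat\beta$

The first lemma gives the curvature of the expected loss on the whole parameter space.

**Lemma 1.** *Under (C1)–(C4), $E\{\mathcal L(\vartheta)-\mathcal L(\vartheta_0)\}\ge cNd^2(\vartheta;\vartheta_0)$ for every $\vartheta\in\mathcal P$.*

**Theorem 1.** *Assume (C1)–(C5). For every $z\ge H$, with probability at least $1-e^{-z}$, $d^2(\tilde\vartheta;\vartheta_0)\le Cz/N$. Consequently,*

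$$
\frac{E\|\hat\Theta-\Theta_0\|_F^2}{mn}\le C\min\Big\{1,\frac{r(m+n)+S}{N\|\beta_0\|_2^2}\Big\}.
$$

The proofs are in Appendices B and C. For comparison, the bound on $\|\hat\Theta-\Theta_0\|_F$ in JMJ's Theorem 2 is at least $\lambda_\Theta/\alpha_{0\Theta}$ in their notation. Their definitions give $\alpha_{0\Theta}\lesssim(mn)^{-1}$ and $\lambda_\Theta\gtrsim(mn)^{-1/4}$. That bound is therefore at least of order $(mn)^{3/4}$, whereas the error never exceeds $2a\sqrt{mn}$.

The next lemma shows that good weights are found.

**Lemma 2.** *Under (C1)–(C5), with probability at least $1-Ce^{-H}$, we have $\hat N\le CN$ and $\Gamma(\hat w)\ge cN\{1+\Xi(\hat w)\}$.*

**Theorem 2.** *Assume (C1)–(C5). For every $z\ge1$, with probability at least $1-e^{-z}-Ce^{-H}$,*

$$
\|\hat\beta-\beta_0\|_2\le C\Big\{\sqrt{\frac{S+z}N}+\frac{r(m+n)}N\Big\}.
$$

*Moreover, $E\|\hat\beta-\beta_0\|_2^2\le C[S/N+\{r(m+n)/N\}^2]$.*

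The proofs are in Appendices D and E. The theorem needs no lower bound on $\|\beta_0\|_2$, so it applies even when $\Theta_0$ cannot be estimated.

In JMJ's Theorem 1, the curvature satisfies $\alpha_{0\beta}\lesssim\pi\varrho$. With their boundedness constants fixed, the square of their bound is thus at least of order

$$
\frac{\sqrt{mn\log(mn)}}N+s\Big(\frac{d_{\mathbf W}}N\Big)^2 .
$$

Here $d_{\mathbf W}$ bounds a sum of absolute mixed derivatives over all observed cells, and it need not be $o(N)$. Even if this term is ignored, for $m=n$ and fixed $\pi,\varrho,r,s,p$, their squared error bound is of order $\sqrt{\log n}/n$. Theorem 2 gives $n^{-2}$.

## 4. Lower Bounds

Below, the minimax risk is the infimum over estimators of the largest expected loss over $\vartheta_0\in\mathcal P$ and all mechanisms satisfying (C4). The estimators may know the covariate laws.

**Theorem 3.** *Assume (C1)–(C3), let $\pi\in(0,1]$, and let $\nu$ be sufficiently small in terms of $(a,K,\mu)$.*

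*(i) For each fixed and known $\beta_0\in\mathcal B$, the minimax risk for $\|\hat\Theta-\Theta_0\|_F^2/(mn)$ is at least*

$$
c\min\Big\{1,\frac{r(m+n)}{N\|\beta_0\|_2^2}\Big\}.
$$

*(ii) Suppose $\mathcal B$ contains every $s$-sparse vector with $\|\beta\|_\infty^2\le\log(ep/s)/N$. Then the minimax risk for $\|\hat\beta-\beta_0\|_2^2$ is at least $cS/N$, even if $\Theta_0=0$ is known.*

*(iii) Let $X_{ij}$ be uniform on $\{-1,1\}^p$, with $\varrho=1$, and let $\mathcal K=\{\beta:\|\beta\|_1\le a\}$. Suppose $\pi\sqrt{mn}\ge r\log(mn)$. The minimax risk for $\|\hat\beta-\beta_0\|_2^2$ is at least*

- *$c\,mn/N^2$ for every response family, if $r\ge2$;*
- *$c\,r^2mn/\{N^2\log^4(er)\}$ for Gaussian responses;*
- *$c\,mn/N^2$ for logistic responses, even if $r=1$ and $\pi_{ij}\equiv\pi$ is known.*

The proof is in Appendices F and G. When $S\lesssim r(m+n)$, part (i) matches Theorem 1 for every admissible design and every $\beta_0$. The other parts and Theorem 2 give the following.

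**Corollary 1.** *In the setting of Theorem 3(iii), assume (C5), $m\asymp n$ and $s^2\log(ep/s)\le a^2N$. For bounded $r\ge2$ and every response family, the minimax risk for $\beta_0$ has exact order*

$$
\frac{s\log(ep/s)}{\pi mn}+\frac{r^2}{\pi^2mn}.
$$

*For Gaussian responses and growing $r$, the same holds within a factor $\log^4(er)$.*

At bounded rank, the sparse regression rate $S/N$ is therefore attainable if and only if $\pi S\gtrsim1$. For smaller $\pi$, a low-rank component too weak to detect can imitate a larger change in the covariate effect.

## 5. Related Work

The model is due to JMJ. The idea of conditioning on the response comes from Tang, Little and Raghunathan (2003) and Zhao and Shao (2015). Fang, Zhao and Shao (2018) showed in a finite-dimensional problem that such estimators deteriorate with a weak instrument. Theorem 3(i) shows that here this affects every estimator. Our first-step loss is the matched case-control likelihood of Breslow et al. (1978), with controls taken from the fully observed covariates. Liang and Qin (2000) use a related pairing of complete cases.

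The closest later results are those of Li et al. (2024) and A et al. (2025). They treat separable mechanisms $\pi_{ij}(y)=a_{ij}h(y)$ without covariates. They recover the matrix at nearly optimal rates, up to a shift and, in the former paper, a scale. Their methods are convex and do not need $\mu$. We allow an unrelated function in every cell and recover $\Theta_0$ itself, without logarithmic loss. Theorem 3(i) with $\beta_0=0$ shows that this is impossible without covariates. Chen et al. (2026) couple low-rank models for the responses and the mask, but assume that the noise is independent of the mask. Mao, Chen and Wong (2019) and Robin et al. (2020) include covariates under ignorable missingness.

Our second step adapts partialling out (Robinson, 1988) and optimized debiasing weights (Javanmard and Montanari, 2014). Its nearest precedent is Armstrong, Weidner and Zeleneev (2022), who use such weights against weak factors in linear panel regression; see also Zhu (2019). Here the weights must also accommodate nonlinearity and unknown selection.

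The packing in Theorem 3(i) follows Koltchinskii, Lounici and Tsybakov (2011). Part (iii) uses the second moment method for spiked matrices (Banks et al., 2018) and moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999). Its logistic case uses the attenuation caused by omitted variables (Gail, Wieand and Piantadosi, 1984).

## 6. Conclusion

Informative covariates permit optimal estimation even when every cell has its own missingness mechanism. Several questions remain. We assume a canonical link and known upper bounds on $r$ and $s$. Like the estimator in JMJ's Theorems 1 and 2, ours are defined by nonconvex optimization, and we prove no polynomial running time. We have not shown that the second term in Theorem 2 is sharp for very unequal $m,n$, for $\varrho\to0$, or for non-Gaussian responses at growing rank. Nor have we shown that Theorem 1 is sharp when $S\gg r(m+n)$.

# Appendix

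## Appendix A. Some Lemmas

Write $(1-E)Z=Z-EZ$, and let the $\varepsilon$'s denote independent uniform signs.

**Lemma A.1.** *The following inequalities hold with universal constants.*

*(a) (Ledoux and Talagrand, 1991, Theorem 4.12.) If each $\phi_k$ is 1-Lipschitz and $\phi_k(0)=0$, then for every bounded set of vectors $t$,*

$$
E\sup_t\Big|\sum_k\varepsilon_k\phi_k(t_k)\Big|\le2E\sup_t\Big|\sum_k\varepsilon_kt_k\Big| .
$$

*(b) (Bandeira and van Handel, 2016, Theorem 3.1, and Jensen's inequality.) If every row and column of a fixed matrix $(w_{ij})$ has Euclidean norm at most $V$, then*

$$
E\|(\varepsilon_{ij}w_{ij})\|_{op}\le C\{V+\max|w_{ij}|\sqrt{\log(m+n)}\}.
$$

*(c) (Talagrand's inequality; Massart, 2000.) Let $Z=\sup_h|\sum_k(1-E)h(\xi_k)|$, where the $\xi_k$ are independent and the class is separable. If $|h|\le L$ and $\sum_k\operatorname{var}h(\xi_k)\le V$ for all $h$, then $Z\le2EZ+C(\sqrt{Vz}+Lz)$ with probability at least $1-e^{-z}$.*

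*(d) (Pinelis and Sakhanenko, 1986.) Let $\zeta_k$ be independent centered elements of a separable Banach space, with $\sum_kE\|\zeta_k\|^l\le l!VL^{l-2}/2$ for all integers $l\ge2$. Then $Z=\|\sum_k\zeta_k\|$ satisfies $Z\le EZ+C(\sqrt{Vz}+Lz)$ with probability at least $1-e^{-z}$.*

Lemmas A.2–A.4 apply to the first sample. They also apply to the second sample conditionally on $\mathcal F$, the $\sigma$-field generated by all draws of cells and the first sample. In both cases the pairs are independent. Put

$$
W_k(u)=A_k(|u^TX_k|+|u^TX_k'|).
$$

Let $O_k=1$ if $X_k$ precedes $X_k'$ lexicographically, and $O_k=-1$ otherwise, using a fair coin for ties. Put $\bar\ell_k=O_k\ell_k$.

**Lemma A.2.** *Assume (C1)–(C4) and condition on $e_k=(i,j)$.*

*(a) Given $A_k=1$, the law of $(Y_k,X_k,X_k')$ has a density in $[c,C]$ with respect to $Q_{ij}\otimes g_i\otimes g_i$.*

*(b) $\Pr(O_k=1\mid A_k=1,Y_k,\{X_k,X_k'\})=\sigma\{\bar\ell_k(\vartheta_0)\}$.*

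*(c) For every $2s$-sparse unit vector $u$, $Ee^{cW_k(u)^2}\le1+C\pi\varrho$, and $EW_k(u)^l\le l!C^l\pi\varrho$ for $l\ge2$.*

**Proof.** By Bayes' formula, the density in (a) is

$$
\frac{f(y,\Theta_{0ij}+\beta_0^Tx)}{\int f(y,\Theta_{0ij}+\beta_0^Tx'')g_i(dx'')}.
$$

It lies in $[c,C]$ because $|y|\le K$ and the linear predictor lies in $[-2a,2a]$. Comparing its values at $(y,x,x')$ and $(y,x',x)$ proves (b). By (a), (C3) and (C4),

$$
E\exp\{W_k(u)^2/(2\kappa^2)\}-1\le C\pi\{(1+\varrho)^2-1\}.
$$

The moment bounds follow from $|w|^l\le l!C^l(e^{cw^2}-1)$ for $l\ge2$. ∎

We write $E_*$ for expectation under the product law in (a). By (C2), $b$ is smooth and $c\le b''\le C$ on $[-2a,2a]$.

## Appendix B. Lemmas for Theorem 1

**Proof of Lemma 1.** Condition as in Lemma A.2(b). The expected difference of the $k$th losses is the Kullback–Leibler divergence between Bernoulli laws with bounded log odds $\bar\ell_k(\vartheta_0)$ and $\bar\ell_k(\vartheta)$. It is therefore at least $c\{\ell_k(\vartheta)-\ell_k(\vartheta_0)\}^2$.

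Fix $e_k=(i,j)$. Put $\delta=\beta-\beta_0$, $\Delta=\Theta-\Theta_0$, $T=\delta^TD_k$ and $V=B_k(\vartheta)-B_k(\vartheta_0)$. Let $\bar y$ be the mean of $Q_{ij}$. Since $|\bar y|\le K$ and $v_{ij}\le K^2$,

$$
E_*(Y_kT-V)^2=v_{ij}E_*T^2+E_*(\bar yT-V)^2\ge cv_{ij}(E_*T^2+E_*V^2).
$$

By (C3), $E_*T^2\ge c\varrho\|\delta\|_2^2$. Integrating $b''$ over a rectangle gives

$$
c|\Delta_{ij}||\beta_0^TD_k|\le|B_k(\Theta,\beta_0)-B_k(\vartheta_0)|\le|V|+C(|\delta^TX_k|+|\delta^TX_k'|).
$$

Squaring and using (C3) yields $\varrho\|\beta_0\|_2^2\Delta_{ij}^2\le C(E_*V^2+E_*T^2)$. Hence, by Lemma A.2(a) and (C4),

$$
E[A_k\{\ell_k(\vartheta)-\ell_k(\vartheta_0)\}^2\mid e_k=(i,j)]\ge c\pi\varrho(\|\delta\|_2^2+\|\beta_0\|_2^2\Delta_{ij}^2).
$$

Each cell is the case of its block with probability at least $1/7$. Summing over cells proves the lemma. ∎

**Lemma A.3.** *Assume (C1)–(C5). Let $u$ be $2s$-sparse. Let $h_k$ be a function on $[-a,a]$, determined by pair $k$, with Lipschitz constant $CW_k(u)$. For fixed $\Theta^\circ\in\mathcal T$ and $t>0$,*

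$$
E\sup_{\Theta\in\mathcal T:\ \|\Theta-\Theta^\circ\|_F\le t\sqrt{mn}}
\Big|\sum_k(1-E)\{h_k(\Theta_{e_k})-h_k(\Theta^\circ_{e_k})\}\Big|
\le Ct\|u\|_2\sqrt{Nr(m+n)}.
$$

**Proof.** By scaling, take $\|u\|_2=1$. Let $\mathbf W$ have entry $\varepsilon_kW_k(u)$ at $e_k$ and zeros elsewhere. Symmetrization and Lemma A.1(a), applied conditionally on the pairs, bound the left side by

$$
CE\sup_\Theta|\langle\mathbf W,\Theta-\Theta^\circ\rangle|\le Ct\sqrt{2rmn}\,E\|\mathbf W\|_{op}.
$$

The squared norm $V^2$ of a given row or column is bounded by a sum of at most $m+n$ independent variables $W_k(u)^2$. Thus $Ee^{cV^2}\le e^{C\pi\varrho(m+n)}$ by Lemma A.2(c). Jensen's inequality gives

$$
E\max V^2\le C\{\pi\varrho(m+n)+\log(m+n)\},\qquad E\max_kW_k(u)^2\le C\log(m+n).
$$

Lemma A.1(b) and (C5) now give $E\|\mathbf W\|_{op}\le C\sqrt{\pi\varrho(m+n)}$. ∎

**Lemma A.4.** *Assume (C1)–(C5). Let*

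$$
F_k(\vartheta)=A_k\varphi_k(\Theta_{e_k},\beta^TX_k,\beta^TX_k'),
$$

*where $\varphi_k$ is determined by pair $k$. Suppose $\varphi_k$ and its first and second partial derivatives are bounded by $C$ on $[-a,a]^3$, and that $\varphi_k(\theta,\tau,\tau)$ does not depend on $\theta$. Put $G=\sum_k(1-E)F_k$ and fix $\vartheta^\circ\in\mathcal P$. Then*

$$
\sum_kE\{F_k(\vartheta)-F_k(\vartheta^\circ)\}^2\le CNd^2(\vartheta;\vartheta^\circ).\tag{1}
$$

*For every $\eta>0$ and $z\ge H$, with probability at least $1-e^{-z}$,*

$$
|G(\vartheta)-G(\vartheta^\circ)|\le\eta Nd^2(\vartheta;\vartheta^\circ)+C_\eta z\quad\text{for all }\vartheta\in\mathcal P.\tag{2}
$$

**Proof.** The assumptions imply $|\partial_\theta\varphi_k(\theta,\tau,\tau')|\le C|\tau-\tau'|$. Therefore

$$
|F_k(\vartheta)-F_k(\vartheta^\circ)|\le C\{W_k(\beta-\beta^\circ)+W_k(\beta^\circ)|\Theta_{e_k}-\Theta^\circ_{e_k}|\},
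$$

and Lemma A.2(c) gives (1). We next prove

$$
E\sup_{d(\vartheta;\vartheta^\circ)\le t}|G(\vartheta)-G(\vartheta^\circ)|\le Ct\sqrt{NH}.\tag{3}
$$

Define $Z(\beta,\beta')=\sup_{\Theta\in\mathcal T}|G(\Theta,\beta)-G(\Theta,\beta')|$, so that

$$
|G(\vartheta)-G(\vartheta^\circ)|\le|G(\Theta,\beta^\circ)-G(\vartheta^\circ)|+Z(\beta,\beta^\circ).
$$

The first term vanishes if $\beta^\circ=0$. Otherwise Lemma A.3, with $u=\beta^\circ$ and radius $t/\|\beta^\circ\|_2$, bounds its expected supremum by $Ct\sqrt{NH}$.

For the second term, fix $\beta,\beta'\in\mathcal B$. As a function of $\Theta_{e_k}$, the difference $F_k(\Theta,\beta)-F_k(\Theta,\beta')$ has both supremum norm and Lipschitz constant at most $CW_k(\beta-\beta')$. A variance bound at $\Theta^\circ$ and Lemma A.3 with radius $2a$ give $EZ(\beta,\beta')\le C\|\beta-\beta'\|_2\sqrt{NH}$. Apply Lemma A.1(d) in $C(\mathcal T)$, using the moments in Lemma A.2(c). With probability at least $1-e^{-z'}$,

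$$
Z(\beta,\beta')\le C\|\beta-\beta'\|_2(\sqrt{NH}+\sqrt{Nz'}+z').\tag{4}
$$

For $j\ge1$, choose a $2^{-j}t$-net $\mathcal B_j$ within $\{\beta\in\mathcal B:\|\beta-\beta^\circ\|_2\le t\}$, with

$$
|\mathcal B_j|\le\binom ps(1+2^{j+1})^s\le e^{CjS}.
$$

Put $\mathcal B_0=\{\beta^\circ\}$. Consider all pairs in $\mathcal B_j\times\mathcal B_{j-1}$ at distance at most $3\cdot2^{-j}t$. By (4) and a union bound, the expected maximum of $Z$ over these pairs is at most

$$
C2^{-j}t(\sqrt{NH}+\sqrt{jNS}+jS)\le Cj2^{-j}t\sqrt{NH},
$$

because $S\le H\le N$. The function $Z$ is continuous and satisfies the triangle inequality. Summing over $j$ proves (3).

Finally, put $t_j^2=4^jz/N$ for $j\ge0$. Apply Lemma A.1(c), with (1) and (3), at deviation level $(j+2)z$. With probability at least $1-e^{-z}$, for all $j$,

$$
\sup_{d(\vartheta;\vartheta^\circ)\le t_j}|G(\vartheta)-G(\vartheta^\circ)|\le C2^j(j+2)z\le\eta4^{j-1}z+C_\eta z .
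$$

The smallest $j$ with $d(\vartheta;\vartheta^\circ)\le t_j$ satisfies $4^{j-1}z\le Nd^2(\vartheta;\vartheta^\circ)+z$. This proves (2). ∎

## Appendix C. Proof of Theorem 1

Lemma A.4 applies to $\mathcal L$ with

$$
\varphi_k(\theta,\tau,\tau')=\log[1+\exp\{-Y_k(\tau-\tau')+b(\theta+\tau)-b(\theta+\tau')\}].
$$

Take $\vartheta^\circ=\vartheta_0$, and let $\eta$ be half the constant in Lemma 1. With probability at least $1-e^{-z}$,

$$
0\ge\mathcal L(\tilde\vartheta)-\mathcal L(\vartheta_0)\ge cNd^2(\tilde\vartheta;\vartheta_0)-Cz .
$$

Integrating this tail bound and using $\|\hat\Theta-\Theta_0\|_{\max}\le2a$ gives the risk bound. ∎

## Appendix D. Lemmas for Theorem 2

**Proof of Lemma 2.** Condition on $\mathcal F$, so that $\tilde\vartheta$ and the cells $e_k$ are fixed. Consider the unobservable weights

$$
w_k^*=\frac{A_k}{2K}\big[Y_k-E(Y_k\mid A_k=1,\{X_k,X_k'\})\big]\in[-1,1].
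$$

For any integrable symmetric function $h$ of $(X_k,X_k')$,

$$
E(w_k^*h)=0,\qquad E(w_k^*Y_kh)=2K\,E(w_k^{*2}h).\tag{5}
$$

Under the product law, no function of the covariates predicts $Y_k$ with conditional mean squared error below $v_{e_k}$. For $h\ge0$, Lemma A.2(a) and (C4) therefore give

$$
E(w_k^{*2}h)\ge c\pi E_*h.\tag{6}
$$

For $u\in\mathcal U$, put $T=u^TD_k$. We have $T\psi(T)\ge\psi(T)^2\ge T^2/(1+T^2)$. The Cauchy–Schwarz inequality and (C3) yield

$$
E_*\psi(T)^2\ge\frac{(E_*T^2)^2}{E_*(T^2+T^4)}\ge c\varrho.\tag{7}
$$

*The size of $\hat N$.* There are at least $mn/7$ pairs, and $q_{ij}\ge\nu\pi/K^2$. Thus (7) and Lemma A.2 give $cN\le\sum_kE\psi_{uk}^2\le CN$. Bernstein's inequality, a union bound and $N\ge C_0H$ show that $cN\le\hat N\le CN$ with probability at least $1-e^{-H}$.

*The size of $\Xi(w^*)$.* The function $\psi(u^TD_k)B_k(\vartheta)$ is symmetric in the two covariates. By (5), $E\{w_k^*\psi_{uk}B_k(\vartheta)\}=0$ for every $\vartheta$. For each $u$, apply (2) with

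$$
\varphi_k=w_k^*\psi_{uk}\{b(\theta+\tau)-b(\theta+\tau')\},\quad\vartheta^\circ=\tilde\vartheta,\quad\eta=1,\quad z=H+\log|\mathcal U| .
$$

Together with $\hat N\ge cN$, this gives $\Xi(w^*)\le C$ outside a further event of probability $e^{-H}$.

*The size of $\Gamma(w^*)$.* Let $Z_u=\sum_kw_k^*\psi_{uk}Y_kD_k$. By (5)–(7), $u^TEZ_u\ge cN$. Given a $2s$-sparse unit vector $v$, choose $u$ within $\eta_0$ of $v$ in the net of a coordinate sphere containing $v$. Then

$$
|(v-u)^TEZ_u|\le K\sum_kE\{W_k(u)W_k(v-u)\}\le C\eta_0N .
$$

These two constants do not depend on $\eta_0$. For small $\eta_0$ we obtain $v^TEZ_u\ge cN$.

For $u,u'\in\mathcal U$, the summands of $u'^TZ_u$ are bounded by $KW_k(u')$. By Bernstein's inequality, with probability at least $1-e^{-H}$,

$$
\max_{u,u'\in\mathcal U}|u'^T(Z_u-EZ_u)|\le C\sqrt{NH}.
$$

The maximum of a linear form on a sphere is at most twice its maximum on a $1/2$-net. Hence $\Gamma(w^*)\ge cN-C\sqrt{NH}$, which is at least $cN/2$ by (C5).

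We have shown $\Gamma(w^*)/\{1+\Xi(w^*)\}\ge cN$. The same holds for the maximizer $\hat w$. ∎

## Appendix E. Proof of Theorem 2

On the second sample, put $\rho_k=A_k\{\ell_k(\vartheta_0)-\ell_k(\tilde\vartheta)\}$. These variables are bounded. By (1), applied to $A_k\ell_k$,

$$
\sum_kE(\rho_k^2\mid\mathcal F)\le CNd^2(\tilde\vartheta;\vartheta_0).
$$

Since $\|\hat\Theta-\Theta_0\|_{\max}\le2a$, we also have $d^2(\vartheta_0;\tilde\vartheta)\le Cd^2(\tilde\vartheta;\vartheta_0)$. Let $\mathcal E$ be the event on which the conclusions of Lemma 2 hold and

$$
Nd^2(\vartheta_0;\tilde\vartheta)\le CH,\qquad\sum_k\rho_k^2\le CH.\tag{8}
$$

Theorem 1 and Bernstein's inequality give $\Pr(\mathcal E)\ge1-Ce^{-H}$.

Let $\mathcal G$ be generated by $\mathcal F$ and all $(A_k,Y_k,\{X_k,X_k'\})$ of the second sample. By the exchange symmetry in Section 2, $\hat w$ and $\mathcal E$ are $\mathcal G$-measurable. Given $\mathcal G$, the signs $O_k$ are independent.

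If a sign $O$ has $\Pr(O=1)=\sigma(l_0)$, then for bounded $l,l_0$,

$$
E\{O(1+e^{-Ol})\}=\frac{\sigma(l_0)}{\sigma(l)}-\frac{1-\sigma(l_0)}{1-\sigma(l)}
=\frac{\sigma(l_0)-\sigma(l)}{\sigma'(l)}.
$$

By Taylor's theorem, this differs from $l_0-l$ by at most $C(l_0-l)^2$. Lemma A.2(b) therefore gives

$$
\big|E[\psi_{uk}\{1+e^{-\ell_k(\tilde\vartheta)}\}\mid\mathcal G]-\psi_{uk}\rho_k\big|\le C\rho_k^2 .
$$

When $A_k=1$, we have $\rho_k-Y_k(\beta_0-\tilde\beta)^TD_k=B_k(\tilde\vartheta)-B_k(\vartheta_0)$. By the definition of $\Xi$ and (8), on $\mathcal E$,

$$
\max_u|E\{U_u(\beta_0)\mid\mathcal G\}|\le C\{1+\Xi(\hat w)\}H .
$$

The conditionally centered summands of $U_u(\beta_0)$ are bounded by $C|\psi_{uk}|$. By Hoeffding's inequality and a union bound, on $\mathcal E$ and with conditional probability at least $1-e^{-z}$,

$$
\max_u|U_u(\beta_0)|\le C\sqrt{N(S+z)}+C\{1+\Xi(\hat w)\}H .
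$$

The vector $\hat\beta-\beta_0$ is $2s$-sparse, so the definitions of $\Gamma$ and $\hat\beta$ imply

$$
\Gamma(\hat w)\|\hat\beta-\beta_0\|_2\le\max_u|U_u(\hat\beta)-U_u(\beta_0)|\le2\max_u|U_u(\beta_0)| .
$$

Lemma 2 gives $\|\hat\beta-\beta_0\|_2\le C\{\sqrt{(S+z)/N}+H/N\}$. Since $S\le N$, this is the first claim.

For the risk bound, integrate over $z$ on $\mathcal E$. Conditions (C1) and (C3) give $\|\beta\|_2^2\le C/\varrho$ on $\mathcal B$. The complement of $\mathcal E$ thus contributes at most $Ce^{-H}/\varrho\le Cmne^{-(m+n)}/N\le C/N$. ∎

## Appendix F. Lemmas for Theorem 3

Let $\bar\mu$ be the restriction of $\mu$ to $[-K,K]$, normalized to have mass one. Call a function $\omega(x,y)$, defined for $|y|\le K$, *admissible for* $(\theta,\beta)\in[-a,a]\times\mathcal B$ if, for some function $h$,

$$
\omega(x,y)=h(y)f(y,\theta+\beta^Tx),\qquad\Omega^{-1}\le\omega\le\Omega .
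$$

Here $\Omega$ is a fixed, sufficiently large constant depending on $(a,K,\mu)$. Put $\gamma=c_1\pi$, with $c_1$ sufficiently small in terms of the same quantities.

**Lemma A.5.** *For each admissible $\omega$, some mechanism satisfying (C4) gives a cell with parameter $(\theta,\beta)$ the law $P[\omega]$ defined by*

$$
\Pr(X\in dx,R=1,Y\in dy)=\gamma\,\omega(x,y)g_i(dx)\bar\mu(dy),\qquad X\sim g_i .
$$

*For each bounded complex function $\zeta$ there is a statistic $\xi$, linear in $\zeta$, such that under $P[\omega]$,*

$$
E\xi=0,\qquad E|\xi|^2\le C\pi\iint|\zeta|^2\,dg_i\,d\bar\mu .
$$

*If $\omega+\zeta$ is admissible for some parameter, then $dP[\omega+\zeta]=(1+\xi)\,dP[\omega]$.*

**Proof.** Take $\pi_{ij}(y)=\gamma h(y)I(|y|\le K)/\mu([-K,K])$, which is at most $\pi/2$ for small $c_1$. Then $q_{ij}v_{ij}\ge\gamma\Omega^{-1}\operatorname{var}_{\bar\mu}(Y)$, so (C4) holds for small $\nu$. Set

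$$
\xi=R\,\frac{\zeta(X,Y)}{\omega(X,Y)}-(1-R)\frac{\gamma\int\zeta(X,y)\bar\mu(dy)}{1-\gamma\int\omega(X,y)\bar\mu(dy)} .
$$

The last denominator is at least $1/2$. The claims follow by integration. ∎

The next construction is for part (iii). Only the first covariate $x\in\{-1,1\}$ will have a nonzero coefficient. Define

$$
\chi_\lambda(x,y)=x\,\frac{\cosh\lambda-e^{\lambda^2xy}}{\sinh\lambda},\qquad\chi_0=0 .
$$

This is odd and analytic in $\lambda$ on a neighborhood of the closed complex unit disc. On that disc, $\chi_\lambda=\lambda(x/2-y)+O(|\lambda|^3)$ uniformly in $|y|\le K$. For $\varepsilon=\pm1$,

$$
1+\varepsilon\chi_\lambda(1,y)=e^{\varepsilon\lambda+\lambda^2y}\{1+\varepsilon\chi_\lambda(-1,y)\},\tag{9}
$$

since both sides equal $\varepsilon(e^{\varepsilon\lambda}-e^{\lambda^2y})/\sinh\lambda$. The factor $1+\varepsilon\chi_\lambda$ averages to one over $\varepsilon$, yet by (9) it changes the coefficient of $y$ by the same amount for both signs.

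Choose a small constant $c_2$, and then a sufficiently smaller constant $c_3$. Put $\beta_*=a/2$ and

$$
z_0=\frac{c_3}{\pi\sqrt{mn}},\qquad\text{so that}\qquad rz_0\le\frac{c_3}{\log(mn)} .
$$

A *spike* is a triple $(\lambda,u,v)$ with $0\le\lambda\le\sqrt{z_0}$, $u\in\{-1,1\}^n$ and $v\in\{-1,1\}^m$. For a configuration of $J\le r$ spikes, define

$$
\Lambda=\sum_l\lambda_lu_lv_l^T,\qquad\beta_1=\beta_*+\frac12\sum_l\lambda_l^2,
$$

$$
\omega_{ij}(x,y)=f(y,\beta_*x)\prod_l\{1+u_{li}v_{lj}\chi_{\lambda_l}(x,y)\}.
$$

Call the configuration *regular* if $\|\Lambda\|_{\max}\le2c_2$.

**Lemma A.6.** *For a regular configuration, there is a matrix $\Theta$ with $\|\Theta\|_{\max}\le a$ such that each $\omega_{ij}$ is admissible for $\Theta_{ij}$ and $\beta=(\beta_1,0,\ldots,0)^T$. If $J=1$, then $\operatorname{rank}\Theta\le2$. For Gaussian responses, $\operatorname{rank}\Theta\le J$.*

**Proof.** The logarithm of the product is $\Lambda_{ij}(x/2-y)+O(\sum_l\lambda_l^2)$. The product therefore lies in $[1/2,2]$. Also $\beta_1\in[a/2,a]$.

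Put $\Phi(\theta,t)=b(\theta+t)-b(\theta-t)$. By (9),

$$
\frac{\omega_{ij}(1,y)}{\omega_{ij}(-1,y)}=e^{2\beta_1y-\Phi(0,\beta_*)+\Lambda_{ij}},\qquad
\frac{f(y,\theta+\beta_1)}{f(y,\theta-\beta_1)}=e^{2\beta_1y-\Phi(\theta,\beta_1)} .
$$

Admissibility follows if these ratios agree, that is, if

$$
\Phi(\Theta_{ij},\beta_1)=\Phi(0,\beta_*)-\Lambda_{ij}.
$$

We have $\partial_\theta\Phi(\theta,\beta_1)\ge c$ on $[-a,a]$ and $|\Phi(0,\beta_1)-\Phi(0,\beta_*)|\le Cc_3$. The equation thus has a unique solution in $[-a,a]$.

If $J=1$, the solution depends on $(i,j)$ only through the sign $u_iv_j$. Then $\Theta$ is a linear combination of $\mathbf 1\mathbf 1^T$ and $uv^T$. For Gaussian responses, $\Phi(\theta,t)$ is proportional to $\theta t$, so $\Theta$ is proportional to $\Lambda$. ∎

**Lemma A.7.** *Fix all but one spike, and suppose their contribution $\Lambda^-$ satisfies $\|\Lambda^-\|_{\max}\le c_2$. Let $P_z$ be the law $\bigotimes_{ij}P[\omega_{ij}]$, averaged over uniform independent signs $u,v$ of the remaining spike, with $\lambda^2=z$. For $0\le z<z_0$,*

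$$
\frac{dP_z}{dP_0}=1+\sum_{k\ge2}z^k\Psi_k,\qquad\|\Psi_k\|_{L_2(P_0)}\le2z_0^{-k}.
$$

**Proof.** All configurations involved are regular, because $\sqrt{z_0}\le c_2$. Let $\omega^-_{ij}$ omit the remaining spike. Let $\xi_{ij}(\lambda)$ be the statistic of Lemma A.5 for $\zeta=\omega^-_{ij}\chi_\lambda$. Under $P_0$ these statistics are independent and centered. They are odd and analytic in $\lambda$, with $E|\xi_{ij}(\lambda)|^2\le C\pi|\lambda|^2$. Moreover,

$$
\frac{dP_z}{dP_0}=E_{u,v}\prod_{ij}\{1+u_iv_j\xi_{ij}(\lambda)\}=\sum_{\mathcal S}\prod_{(i,j)\in\mathcal S}\xi_{ij}(\lambda),
$$

where $\mathcal S$ ranges over sets with an even number of cells in each row and column. Every nonempty such set has even size at least four. The sum is therefore analytic in $z=\lambda^2$ and has no linear term.

Its summands are orthogonal. For complex $|z|=z_0$ and $t=C\pi z_0$, its squared $L_2(P_0)$ norm is at most

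$$
\sum_{\mathcal S}t^{|\mathcal S|}=E_{u,v}\prod_{ij}(1+tu_iv_j)
\le E\exp\Big(t\sum_iu_i\sum_jv_j\Big)\le(1-t^2mn)^{-1/2}.\tag{10}
$$

The last step compares each sum of signs with a Gaussian variable of the same variance. For small $c_3$, $t^2mn\le1/4$. Cauchy's coefficient estimate finishes the proof. ∎

**Lemma A.8.** *For every integer $L\ge2$, there are two probability measures on $[0,1]$ whose moments of orders $2,\ldots,L$ agree and whose means differ by at least $L^{-2}$.*

**Proof.** Let $P\in\mathcal V=\operatorname{span}\{1,z^2,\ldots,z^L\}$. The polynomial $z-P(z)$ has derivative one at zero. Markov's polynomial inequality gives $\sup_{[0,1]}|z-P(z)|\ge1/(2L^2)$.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates $\mathcal V$ and has first moment at least $1/(2L^2)$. Take twice its positive and negative parts. ∎

## Appendix G. Proof of Theorem 3

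We use Birgé's form of Fano's inequality (Massart, 2007, Corollary 2.18). If $M\ge2$ laws have pairwise Kullback–Leibler divergences at most $(\log M)/2$, then every test errs with probability at least $1/7$ under one of them.

**Part (i).** Use the admissible functions

$$
\omega_\theta(x,y)=\frac{f(y,\theta+\beta_0^Tx)}{f(y,\theta)}=\exp\{y\beta_0^Tx-b(\theta+\beta_0^Tx)+b(\theta)\}.
$$

They satisfy $|\partial_\theta\omega_\theta|\le C|\beta_0^Tx|$. In each cell, the Kullback–Leibler divergence is at most the chi-squared divergence. By Lemma A.5 and (C3), the divergence between the laws at $\Theta$ and $\Theta'$ is thus at most $C\pi\varrho\|\beta_0\|_2^2\|\Theta-\Theta'\|_F^2$.

Suppose $n\ge m$; the other case is symmetric. Take a Varshamov–Gilbert family of $n\times r$ sign matrices. Repeat each matrix $\lfloor m/r\rfloor$ times, pad with zero columns and multiply by $\epsilon\le a$. This gives at least $\max\{2,e^{cr(m+n)}\}$ elements of $\mathcal T$, with squared distances between $c\epsilon^2mn$ and $4\epsilon^2mn$. Apply Fano's inequality with $\epsilon^2$ a small multiple of $\min\{1,r(m+n)/(N\|\beta_0\|_2^2)\}$.

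**Part (ii).** Take $\Theta_0=0$ and $\omega_\beta=f(y,\beta^Tx)$. The divergence between two such laws is at most $CN\|\beta-\beta'\|_2^2$. There are at least $\max(2,e^{cS})$ $s$-sparse vectors in $\{0,1\}^p$ with squared distances between $cs$ and $2s$ (Massart, 2007, Lemmas 4.7 and 4.10). Multiply them by a small multiple of $\sqrt{\log(ep/s)/N}$ and apply Fano's inequality.

**Part (iii), any family.** Take $J=1$ and compare $z=0$ with $z=z_0/4$. Lemma A.7 bounds their total variation distance by $\sum_{k\ge2}4^{-k}=1/12$. By Lemma A.6, both laws are mixtures of models of rank at most two. Their values of $\beta_1$ differ by $z_0/8$. Le Cam's two-point argument gives risk at least $cz_0^2$, which has order $mn/N^2$.

**Part (iii), Gaussian family.** The preceding construction has rank one in this case. It proves the claim for $r$ below any fixed constant, so assume $r$ is large.

Take $J=r$ and $L=\lceil\log_2(16r)\rceil$. Rescale the measures of Lemma A.8 to measures $\Pi_0,\Pi_1$ on $[0,z_0/2]$. Under prior $h\in\{0,1\}$, draw the $\lambda_l^2$ independently from $\Pi_h$, and draw all signs independently and uniformly. Assign one fixed data law to every irregular configuration.

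For any fixed subset of the spikes, Hoeffding's inequality shows that its contribution to $\Lambda$ has an entry exceeding $c_2$ in absolute value with probability at most

$$
2mn\exp\{-c_2^2/(2rz_0)\}\le\frac1{16r}.\tag{11}
$$

Pass from prior 0 to prior 1 by changing one amplitude distribution at a time. At each step, condition on the other spikes. Outside the event in (11), Lemma A.7 and the matching moments bound the change in total variation by $\sum_{k>L}2^{-k}\le1/(16r)$. Summing over the $r$ steps, the two data mixtures are within total variation $1/8$.

The prior means of $\beta_1$ differ by at least $\delta=rz_0/(4L^2)$, and each prior variance is at most $rz_0^2/16$. By Chebyshev's inequality, $\beta_1$ is within $\delta/4$ of its mean except with probability $16L^4/r\le1/16$. By (11), an irregular configuration also has probability at most $1/16$.

Given any estimator, choose the prior whose mean is nearer to its first coordinate. The two error probabilities of this test sum to at least $7/8$. Removing the exceptional events leaves at least $5/8$. On what remains, the model belongs to $\mathcal P$ and the estimation error is at least $\delta/4$. The minimax risk is therefore at least $c\delta^2$, as claimed.

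**Part (iii), logistic family.** Let $\pi_{ij}\equiv\pi$ and $\lambda^2=z_0$. Compare $(\Theta,\beta_1)=(\lambda uv^T,\beta_*)$, for uniform signs $u,v$, with $(0,\beta')$, where

$$
\sigma(\beta')=\tfrac12\{\sigma(\beta_*+\lambda)+\sigma(\beta_*-\lambda)\}.
$$

These models satisfy (C4) for small $\nu$. Since $\sigma''(\beta_*)<0$, we have $\beta_*-\beta'\ge c\lambda^2$.

Because $\sigma(-t)=1-\sigma(t)$, averaging over the sign $u_iv_j$ gives the second model at both values of $x$. The likelihood ratio in a cell is thus $1+u_iv_j\xi_{ij}$, with $E\xi_{ij}=0$ and $E\xi_{ij}^2\le C\pi z_0$. By (10), the chi-squared divergence of the mixture is at most $(3/4)^{-1/2}-1$. Le Cam's argument again gives risk at least $cz_0^2$. ∎
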